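# Covert Semantics With a Short Key: A κ log(1/κ) Law for Joint Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source-channel separation is optimal for covert communication when the secret key is sufficiently long. We determine, up to constant factors, how much distortion a short key can remove. We consider a finite memoryless source, a binary-input discrete memoryless channel in the square-root regime, and a warden whose channel is uniformly stronger than the receiver's. Let the key rate $\kappa$ per source symbol tend to zero. Under squared error, the largest improvement over the best constant reconstruction is of order $\kappa\log(1/\kappa)$. For a finite reconstruction alphabet, it is of order $\sqrt{\kappa\log(1/\kappa)}$ if two inequivalent constant reconstructions tie for best, and of order $\kappa$ otherwise. Separate coding misses the logarithm, whereas uncoded pulse-position modulation attains it. The converse holds at every blocklength and needs no decodable message. It also shows that, against such a warden, a key of length sublinear in the source length yields only the trivial distortion.

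**Index Terms.** Covert Communication, Joint Source-Channel Coding, Secret Key, Pulse-Position Modulation, Hypercontractivity.

## I. Introduction

Covert communication hides the existence of a transmission from a warden. Over $n$ uses of a typical memoryless channel, it can convey on the order of $\sqrt n$ bits [2]–[4]. Bounhar, Sarkiss and Wigger [1] extended this square-root law to semantic communication, where the receiver only needs to reconstruct a source within a given distortion. They proved that separate source and channel coding is optimal given a sufficiently long secret key, and left open how long the key must be.

For reliable messages, the value of a key is well understood. Bloch [3] found the key length needed at the largest covert throughput, and [5], [6] found the tradeoff at all key rates. When the warden has the better channel and the key is short, the message length is proportional to the key length [5, Cor. 3]. These converses rely on the receiver decoding a message. A semantic receiver need not decode anything, since it can profit from weak evidence about many source symbols.

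This raises two questions. Can such a receiver do better than guessing with no key at all? If not, what are the first bits of key worth? We answer both for binary-input channels with a uniformly stronger warden, as defined in (2) below. Our contributions are as follows.

- We prove a converse for arbitrary codes. Let $K$ be the key entropy plus the warden's divergence. The per-symbol information about $k$ source symbols sums to $O(K\log(e+k/K))$, and on average only $O(K)$ symbols have their posterior moved by a fixed amount.
- We show that uncoded pulse-position modulation (PPM) attains the logarithm.
- We deduce the order of the optimal distortion gain at small key rates, for every finite reconstruction alphabet and for squared error. For equiprobable labels under Hamming distortion, beating chance by $\epsilon$ takes key rate $\Theta(\epsilon^2/\log(1/\epsilon))$. Separate coding takes $\Theta(\epsilon^2)$.

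PPM was used for covert data transmission in [7]. Separation is known to fail without common randomness in a different problem, where the law of the reconstruction is prescribed [8]. The form of our converse recalls Talagrand's level-one inequality [9], and its main tool is hypercontractivity [10]. One step turns a polynomial statistic into a test at a higher signal strength. Arguments of that kind, with different techniques, appear in work on planted detection such as [11].

## II. Information-Theoretic Approach

### A. Notation

Logarithms are natural. We write $\mathbb H$, $\mathbb I$, $\mathbb D$ and $\chi^2$ for entropy, mutual information, Kullback-Leibler divergence and chi-squared divergence, and $[n]=\{1,\dots,n\}$. The *profile* of a binary-input channel $\Gamma=(\Gamma_0,\Gamma_1)$ is the convex function
$$g_\Gamma(p)=\mathbb D\big(p\Gamma_1+(1-p)\Gamma_0\,\big\|\,\Gamma_0\big),\qquad p\in[0,1].$$

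### B. Problem statement

We use the model of [1] and add a key budget. The source $U^k$ is i.i.d. with law $P_U$ on a finite set $\mathcal U$, and $\lambda=\min_uP_U(u)>0$. The distortion $d$ takes values in $[0,d_{\max}]$, and every source symbol has a reconstruction in $\widehat{\mathcal U}$ with zero distortion. We assume that
$$D_{\rm trivial}=\min_{\hat u}\mathbb E[d(U,\hat u)]>0. \tag{1}$$

The key $S$ is uniform on a finite set $\mathcal S$ and independent of $U^k$. The encoder maps $(U^k,S)$ to $X^n\in\{0,1\}^n$, where $0$ is the off-symbol. The receiver observes $Y^n$ through a discrete memoryless channel $P=(P_0,P_1)$ and computes $\widehat U^k$ from $(Y^n,S)$. The warden observes $Z^n$, with law $\widehat Q^n$, through a discrete memoryless channel $Q=(Q_0,Q_1)$.

We assume that $P_0$ and $Q_0$ have full support and that $P_1\ne P_0$. Put $\chi_Q^2=\chi^2(Q_1\|Q_0)$ and $\mu_Q=\max_z Q_1(z)/Q_0(z)$, and define $\chi^2_P$ and $\mu_P$ likewise.

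The warden is *uniformly stronger* if, for some $\rho<1$,
$$g_P(p)\le\rho\, g_Q(p)\qquad\text{for all }p\in[0,1]. \tag{2}$$
This holds whenever $P$ is $Q$ followed by a channel with positive entries. An example is a pair of binary symmetric channels with crossover probabilities $0<q_Z<q_Y<1/2$.

We work in the square-root regime of [1], with a source that is not extremely short:
$$\delta_n\to0,\qquad \frac{k}{\sqrt{n\delta_n}}\to\frac1\gamma\in(0,\infty),\qquad \frac{k}{\log n}\to\infty. \tag{3}$$

**Definition 1.** A distortion $D$ is *admissible at key rate $\kappa$* if some sequence of codes satisfies $\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta_n$ for all $n$, and
$$\limsup_{n\to\infty}\frac{\log|\mathcal S|}{k}\le\kappa,\qquad \limsup_{n\to\infty}\frac1k\sum_{i=1}^k\mathbb E[d(U_i,\widehat U_i)]\le D.$$
The *gain* $\Delta(\kappa)$ is the supremum of $D_{\rm trivial}-D$ over admissible $D$.

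The gain $\Delta_{\rm sep}(\kappa)$ is defined in the same way over *separate* codes. In a separate code, $(U^k,S)$ is mapped to an index $M$ with $e^{O(k)}$ possible values. The receiver forms an estimate $\widehat M$ with $\Pr[\widehat M\ne M]\to0$, and $\widehat U^k$ is a function of $(\widehat M,S)$.

### C. Information-Theoretic Results

We say that there is a *tie* if the minimum in (1) is attained by two symbols $\hat u,\hat u'$ with $d(\cdot,\hat u)\ne d(\cdot,\hat u')$. Classification with equiprobable labels has a tie. When there is a tie, arbitrarily weak evidence can change the receiver's decision.

**Theorem 1.** *Assume (2) and (3). Then $\Delta(0)=0$, and the following hold as $\kappa\downarrow0$.*

1. *If $\widehat{\mathcal U}$ is finite and there is no tie, then*
$$\Delta(\kappa)=\Theta(\kappa),\qquad \Delta_{\rm sep}(\kappa)=\Theta(\kappa).$$
2. *If $\mathcal U\subset\mathbb R$, $\widehat{\mathcal U}=[\min\mathcal U,\max\mathcal U]$ and $d(u,\hat u)=(u-\hat u)^2$, then*
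$$\Delta(\kappa)=\Theta\big(\kappa\log(1/\kappa)\big),\qquad \Delta_{\rm sep}(\kappa)=\Theta(\kappa).$$
3. *If $\widehat{\mathcal U}$ is finite and there is a tie, then*
$$\Delta(\kappa)=\Theta\big(\sqrt{\kappa\log(1/\kappa)}\big),\qquad \Delta_{\rm sep}(\kappa)=\Theta(\sqrt\kappa).$$

*The lower bounds use deterministic encoders. The upper bounds also hold for encoders with unlimited private randomness.*

The converse rests on a finite-blocklength bound for the posterior shifts
$$m_i=\big\|P_{U_i|Y^n,S}-P_U\big\|_1 .$$

**Theorem 2.** *Assume (2). Consider any $n$, any $k$, any possibly randomized encoder, and any $K>0$ with $\mathbb H(S)+\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le K$. Then*
$$\sum_{i=1}^k\mathbb E[m_i^2]\le C\,K\log\Big(e+\frac kK\Big), \tag{4}$$
*and, for every $\eta\in(0,1]$,*
$$\sum_{i=1}^k\Pr[m_i\ge\eta]\le C_\eta\,K. \tag{5}$$
*The constant $C$ depends only on $P_U$, $P$ and $Q$. The constant $C_\eta$ depends also on $\eta$.*

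Since $\mathbb I(U_i;Y^n,S)\le\mathbb E[m_i^2]/\lambda$, inequality (4) also bounds the sum of the per-symbol mutual informations. Theorem 2 is proved in Appendix A.

*Remark.* Apart from the boundary case $\rho=1$, condition (2) is necessary for Theorem 2. Suppose that $g_P(p)>g_Q(p)$ for some $p$, and let the encoder keep each pulse independently with probability $p$. The resulting channel satisfies the condition of [3] for reliable covert communication without a key, so (4) fails.

*Proof of Theorem 1.* The lower bounds are proved in Section III. For the upper bounds, let $\hat u_0$ attain (1). The posterior of $U_i$ averages to $P_U$, so the gain on symbol $i$ is at most
$$\mathbb E\Big[\sup_{\hat u}\sum_uP_{U_i|Y^n,S}(u)\big(d(u,\hat u_0)-d(u,\hat u)\big)\Big].$$
The inner sum is at most $d_{\max}$. It is also at most $d_{\max}m_i-(\mathbb E[d(U,\hat u)]-D_{\rm trivial})$.

In Result 1, there is an $\eta\in(0,1]$ such that the last bracket is at least $\eta d_{\max}$ whenever $d(\cdot,\hat u)\ne d(\cdot,\hat u_0)$. In Result 2, the optimal gain is the variance of $\mathbb E[U_i|Y^n,S]$. In Results 1, 2 and 3, the gain on symbol $i$ is therefore at most
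$$d_{\max}\Pr[m_i\ge\eta],\qquad \big(\max_u u^2\big)\,\mathbb E[m_i^2],\qquad d_{\max}\mathbb E[m_i], \tag{6}$$
respectively. Now average over $i$ and apply Theorem 2 with $K=\kappa k+o(k)$, using Cauchy-Schwarz for the third bound. The third bound holds for every distortion measure, so it also gives $\Delta(0)=0$. The upper bounds on $\Delta_{\rm sep}$ are proved in Appendix A-A. ∎

## III. Covert Semantic Transmission: Pulse-Position Schemes

### A. Hiding the pulses

Let $V_1,\dots,V_w$ be functions of $U^k$ with values in a fixed finite set $\mathcal V=\{0,\dots,|\mathcal V|-1\}$, where
$$w\le \gamma k/(3\chi_Q). \tag{7}$$
Divide the block into $w$ frames of length $F=\lfloor n/w\rfloor$, and leave the remaining slots silent. For large $n$ we have $F\ge|\mathcal V|$.

For each key value $s$ and each frame $b$, draw an independent uniform shift $\sigma(s,b)\in\mathbb Z_F$. In frame $b$, the encoder sends a single $1$, in slot $\sigma(S,b)+V_b \bmod F$. The receiver knows the $|\mathcal V|$ candidate slots, so its performance does not depend on the shifts.

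Let primes denote independent copies, and put
$$\Lambda=\mathbb E\big[(1+\chi_Q^2)^{\#\{b:\,V_b=V_b'\}}\big].$$
For fixed shifts, the usual second-moment identity reads
$$1+\chi^2(\widehat Q^n\|Q_0^{\otimes n})=\mathbb E\big[(1+\chi_Q^2)^{\sum_jX_jX_j'}\big].$$
When $S\ne S'$, the random shifts make the two pulses in each frame collide with probability $1/F$, independently across frames. Averaged over the shifts, the chi-squared divergence is thus at most
$$\frac{\Lambda}{|\mathcal S|}+\Big(1+\frac{\chi_Q^2}{F}\Big)^w-1\le\frac\Lambda{|\mathcal S|}+e^{2\chi_Q^2w^2/n}-1 .$$

By (3) and (7), $e^{2\chi_Q^2w^2/n}-1\le\delta_n/2$ for large $n$. Take $|\mathcal S|=\lceil2\Lambda/\delta_n\rceil$. Since $\mathbb D\le\chi^2$, some fixed choice of shifts meets the covertness constraint. By (3), $\log(1/\delta_n)\le\log n=o(k)$ for large $n$, so the key length is
$$\log|\mathcal S|=\log\Lambda+o(k). \tag{8}$$
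For the finitely many remaining $n$, the encoder stays silent.

### B. Separate coding

Take $\mathcal V=\{0,1\}$ and $w=\lfloor\kappa k/\log(1+\chi_Q^2)\rfloor$, which satisfies (7) for small $\kappa$. Since $\Lambda\le(1+\chi^2_Q)^w$, the key rate is at most $\kappa$.

Each frame is one use of a binary-input channel with output laws $P_1\times P_0$ and $P_0\times P_1$. Its capacity is positive. A channel code therefore delivers $c\kappa k$ nats reliably, for a constant $c>0$. We use them to carry a rate-distortion code.

Time-sharing shows that the rate-distortion function satisfies $R((1-x)D_{\rm trivial})\le x\log|\mathcal U|$. Hence $\Delta(\kappa)\ge\Delta_{\rm sep}(\kappa)=\Omega(\kappa)$.

If $\hat u$ and $\hat u'$ tie, let $\psi=d(\cdot,\hat u)-d(\cdot,\hat u')$. This function is nonzero and has mean zero. Consider the test channel that outputs $\hat u$ with probability $\frac12-x\psi(U)$, and $\hat u'$ otherwise. It gains $x\,\mathbb E[\psi(U)^2]$ at rate $O(x^2)$. Hence $\Delta_{\rm sep}(\kappa)=\Omega(\sqrt\kappa)$.

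### C. Uncoded transmission

Now identify $\mathcal V$ with $\mathcal U^\ell$, take $w=\lfloor k/\ell\rfloor$, and let $V_b$ be the $b$-th group of $\ell$ source symbols. Put $\omega=\sum_uP_U(u)^2<1$. Then $\Lambda=(1+\chi_Q^2\omega^\ell)^w$, so by (8) the key rate is at most $\chi_Q^2\omega^\ell/\ell$.

Choose the smallest $\ell$ for which this bound is at most $\kappa$. Then $\ell=\Theta(\log(1/\kappa))$, and (7) holds for small $\kappa$. Minimality gives $\omega^{\ell-1}>\kappa(\ell-1)/\chi^2_Q$, so
$$\omega^\ell=\Omega\big(\kappa\log(1/\kappa)\big). \tag{9}$$

Consider the first frame; the others are identical. Let $Y_v$ be the output in the slot of $v\in\mathcal U^\ell$, and put $\xi_v=P_1(Y_v)/P_0(Y_v)-1$. Let $\mathbb E_0$ denote expectation when the $Y_v$ are i.i.d. with law $P_0$. Given $V_1=v$, the outputs have density $1+\xi_v$ with respect to this law. For any nonzero $\psi$ with $\mathbb E[\psi(U)]=0$ and any $i\le\ell$, it follows that
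$$\mathbb E\big|\mathbb E[\psi(U_i)|Y^n,S]\big|=\mathbb E_0|\Xi|,\qquad \Xi=\sum_vP_U^{\otimes\ell}(v)\,\psi(v_i)\,\xi_v .$$

Under $\mathbb E_0$, the $\xi_v$ are i.i.d., centered and bounded, with variance $\chi_P^2>0$. Thus
$$\mathbb E_0[\Xi^2]=\chi_P^2\,\omega^{\ell-1}\sum_uP_U(u)^2\psi(u)^2,\qquad \mathbb E_0[\Xi^4]\le C\,(\mathbb E_0[\Xi^2])^2,$$
where $C$ depends only on $P$. Hölder's inequality gives
$$\mathbb E_0|\Xi|\ge\frac{(\mathbb E_0[\Xi^2])^{3/2}}{(\mathbb E_0[\Xi^4])^{1/2}}=\Omega(\omega^{\ell/2}). \tag{10}$$

For Result 2, take $\psi(u)=u-\mathbb E[U]$. The conditional mean gains at least $(\mathbb E_0|\Xi|)^2$ per symbol. For Result 3, take $\psi=d(\cdot,\hat u)-d(\cdot,\hat u')$. Choosing the better of $\hat u$ and $\hat u'$ under the posterior gains $\frac12\mathbb E_0|\Xi|$ per symbol. By (9) and (10), this proves the remaining lower bounds of Theorem 1.

This calculation explains the logarithm. A frame costs order $\omega^\ell$ nats of key, and it gives order $\omega^\ell$ nats of evidence about *each* of its $\ell$ source symbols.

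## IV. Summary and Discussion

For binary-input channels with a uniformly stronger warden, we found the order of the distortion gain that a small key rate provides. A positive key rate is necessary for any asymptotic gain. With a finite reconstruction alphabet and no tie, only strong evidence helps the receiver, and separation is order-optimal. Under squared error or with a tie, weak evidence also helps, and uncoded PPM beats separation by a factor that grows without bound as the key rate vanishes.

The leading constants in Theorem 1 remain open. So do the boundary case $\rho=1$ of (2) and the extension to larger input alphabets.

## Appendix A: Information-Theoretic Converse Proof

We use the following published result. On a finite product probability space, let $T_r$ be the noise operator that keeps each coordinate with probability $r$ and resamples it otherwise.

**General Hypercontractivity Theorem** [10, Ch. 10]. *Suppose that every atom of every factor has mass at least $\lambda$. If $q>2$ and $0\le r\le\lambda^{1/2-1/q}/\sqrt{q-1}$, then*
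$$\|T_rf\|_q\le\|f\|_2,\qquad\|T_rf\|_2\le\|f\|_{q/(q-1)}. \tag{11}$$

In particular, (11) holds for $r=\sqrt{\lambda/q}$.

### A. Comparing channels

Let $W$ be a finite random variable jointly distributed with $X^n$. Let $O^n$ be the output of a memoryless channel $\Gamma$ with input $X^n$ and independent noise. Define
$$G(\Gamma|W)=\mathbb E\big[\mathbb D(P_{O^n|W}\|\Gamma_0^{\otimes n})\big].$$
The chain rule gives
$$G(\Gamma|S,W)=G(\Gamma|S)+\mathbb I(W;O^n|S). \tag{12}$$
For $K$ as in Theorem 2, it also gives $G(Q|S)=\mathbb I(S;Z^n)+\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le K$.

Let $Q^t$ be $Q$ followed by an erasure with probability $1-t$. Its profile is $t\,g_Q$.

**Lemma 1.** *If $g_\Gamma\le g_{\Gamma'}$, then $G(\Gamma|W)\le G(\Gamma'|W)$. Moreover, $G(Q^t|W)\le t\,G(Q|W)$.*

*Proof.* Replace $\Gamma$ by $\Gamma'$ one coordinate at a time. When replacing coordinate $j$, apply the chain rule with output $j$ last. The only term that changes is $\mathbb E[g_\Gamma(p_j)]$, where $p_j$ is the probability that $X_j=1$ given $W$ and the other outputs. This term becomes $\mathbb E[g_{\Gamma'}(p_j)]$, which proves the first claim.

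For the second claim, the chain rule gives
$$G(Q^t|W)=t\sum_j\mathbb E\big[g_Q(\Pr[X_j=1|W,O^{j-1}])\big].$$
Since $g_Q$ is convex, replacing $O^{j-1}$ by the unerased outputs $Z^{j-1}$ can only increase the sum. ∎

*Separate codes.* By Fano's inequality, (12), (2) and Lemma 1,
$$\mathbb H(M|S)-o(k)\le G(P|S,M)\le\rho\, G(Q|S,M)\le\rho\big(K+\mathbb H(M|S)\big).$$
Hence $\sum_i\mathbb I(U_i;M,S)\le\mathbb H(M|S)\le\rho K/(1-\rho)+o(k)$. Replacing $\widehat M$ by $M$ changes the distortion by $o(1)$. Apply (6) and Pinsker's inequality to the posteriors given $(M,S)$. This gives the three upper bounds on $\Delta_{\rm sep}$.

### B. Proof of (4)

We prove a more general statement, which is also needed for (5).

**Lemma 2.** *Let $(S,\widetilde U^k)\sim P_S\times P_U^{\otimes k}$ be coupled to $X^n$ in any way. Suppose that $G(Q|S)\le K$ and $G(Q|S,\widetilde U^k)\le K+B$, with $K>0$ and $B\ge0$. Let $O^n$ be the output of a channel $\Gamma$ with $g_\Gamma\le\rho'g_Q$, where $\rho'<1$. Then*
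$$\sum_{i=1}^k\mathbb E\big\|P_{\widetilde U_i|O^n,S}-P_U\big\|_1^2\le C\,K\log(e+B/K),$$
*where $C$ depends only on $\lambda$, $Q$ and $\rho'$.*

Inequality (4) follows with $\widetilde U^k=U^k$, $\Gamma=P$ and $B=k\log|\mathcal U|$.

*Proof.* Form $W_r$ from $\widetilde U^k$ by keeping each symbol with probability $r$ and otherwise resampling it from $P_U$. Put
$$\Phi(t,r)=G(Q^t|S,W_r).$$
This is the divergence seen by a weakened warden that knows the key and a noisy copy of the source. By Lemma 1, $\Phi$ is nondecreasing in $t$, and
$$\Phi(1,0)\le K,\qquad\Phi(t_0,1)\le K\quad\text{for }t_0=K/(K+B). \tag{13}$$
We interpolate between these two bounds.

Fix $t\in[0,1)$, and write $Z_t$ for the output sequence of $Q^t$. An *array* is a family of nonnegative functions $a_J(s,w,z)$ indexed by $J\subseteq[n]$. Call it *normalized* if $\sum_J\mathbb E[a_J^2]\le1$ under the product law $P_S\times P_U^{\otimes k}\times(Q^t_0)^{\otimes n}$. For $\tau>0$, define
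$$\Psi_t(\tau,r)=\sup_a\ 2\,\mathbb E\Big[\log\sum_{J\subseteq\operatorname{supp}X^n}\tau^{|J|/2}a_J(S,W_r,Z_t)\Big],$$
where the supremum is over normalized arrays.

*Step 1: for $0<h\le1-t$,*
$$\Phi(t+h,r)\le\Psi_t(\chi_Q^2h,r). \tag{14}$$

Let $Z'$ be the output sequence of $Q^h$, with independent noise. Divergence from a product law is at least the sum of the marginal divergences, so the pair channel $(Q^t,Q^h)$ has profile at least $(t+h)g_Q$. Let $R^2$, with $R\ge0$, be the likelihood ratio of $(Z_t,Z')$ given $(S,W_r)$, relative to the all-zero input. Lemma 1 gives $\Phi(t+h,r)\le2\,\mathbb E[\log R]$.

Let $\mathbb E_0$ denote expectation over $Z'$ under the all-zero input. The functions
$$e_J(z')=\prod_{j\in J}\frac{Q_1^h(z_j')/Q_0^h(z_j')-1}{\sqrt{\chi_Q^2h}}$$
are orthonormal under $\mathbb E_0$. The likelihood ratio of $Z'$ given $x^n$ is $\sum_{J\subseteq\operatorname{supp}x^n}(\chi_Q^2h)^{|J|/2}e_J$.

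By Bessel's inequality, the array $a_J=|\mathbb E_0[R\,e_J]|$ is normalized. Moreover,
$$\mathbb E[R\,|\,S,W_r,Z_t,X^n]\le\sum_{J\subseteq\operatorname{supp}X^n}(\chi_Q^2h)^{|J|/2}a_J(S,W_r,Z_t).$$
Concavity of the logarithm now gives (14).

*Step 2: there is a $\nu\in(0,1]$, depending only on $Q$, such that for $0<h\le1-t$,*
$$\Psi_t(\nu\chi_Q^2h,r)\le\Phi(t+h,r). \tag{15}$$

Introduce an auxiliary channel $\mathcal N$ with outputs $\sqrt\tau X_j+\zeta_j$. Here the $\zeta_j$ are independent circularly symmetric complex Gaussians with $\mathbb E|\zeta_j|^2=1$. For a normalized array, consider the statistic
$$f=\sum_Ja_J(S,W_r,Z_t)\prod_{j\in J}(\sqrt\tau X_j+\zeta_j).$$
Under the all-zero input the monomials are orthonormal, so $\mathbb E|f|^2\le1$. The Donsker-Varadhan inequality then gives, under the true law,
$$2\,\mathbb E[\log|f|]\le G\big((Q^t,\mathcal N)\,\big|\,S,W_r\big).$$

The statistic $f$ is affine in each $\zeta_j$. Jensen's formula gives $\mathbb E[\log|x+y\zeta_j|]\ge\log|x|$ for all $x,y\in\mathbb C$. Setting $\zeta_1,\dots,\zeta_n$ to zero, one at a time, therefore cannot increase $\mathbb E[\log|f|]$. What remains is the expression that defines $\Psi_t$. Hence $\Psi_t(\tau,r)\le G((Q^t,\mathcal N)|S,W_r)$.

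It remains to bound the profile of $(Q^t,\mathcal N)$. One output of $Q^t$ turns a prior $p$ into a posterior $p'\le\mu_Qp$. Also $g_{\mathcal N}(p')\le(p')^2(e^{2\tau}-1)$, since $\mathbb D\le\chi^2$. By the chain rule, the profile is at most
$$t\,g_Q(p)+\mu_Q^2\,p^2(e^{2\tau}-1).$$
Pinsker's inequality gives $g_Q(p)\ge p^2\|Q_1-Q_0\|_1^2/2$. If $\nu$ is small enough and $\tau=\nu\chi_Q^2h$ with $h\le1$, the profile is thus at most $(t+h)g_Q$. Lemma 1 gives (15).

*Step 3: for $\varepsilon\in(0,\frac12]$ and $r_\varepsilon=\sqrt{\lambda\varepsilon/2}$,*
$$\Psi_t(\tau_0^{1-\varepsilon}\tau_1^\varepsilon,\ rr_\varepsilon)\le(1-\varepsilon)\Psi_t(\tau_0,0)+\varepsilon\,\Psi_t(\tau_1,r). \tag{16}$$

Let $a$ be normalized. With the operator and the norm acting on the variable $w$, define
$$\bar a_J=T_{r_\varepsilon}a_J,\qquad\alpha_J=\|a_J\|_2,\qquad\beta_J=\alpha_J(\bar a_J/\alpha_J)^{1/\varepsilon},$$
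where $\beta_J=0$ if $\alpha_J=0$. By (11) with $q=2/\varepsilon$, we have $\|\beta_J\|_2\le\alpha_J$ for every $(s,z)$. Thus $\alpha$ and $\beta$ are normalized. Moreover, $\alpha$ does not depend on $w$, and $\bar a_J=\alpha_J^{1-\varepsilon}\beta_J^\varepsilon$.

Generate $W_{rr_\varepsilon}$ by applying noise with parameter $r_\varepsilon$ to $W_r$. By concavity of the logarithm, replacing $a_J(S,W_{rr_\varepsilon},Z_t)$ by $\bar a_J(S,W_r,Z_t)$ can only increase the objective. For sums over $J\subseteq\operatorname{supp}X^n$, Hölder's inequality gives
$$\sum_J(\tau_0^{1-\varepsilon}\tau_1^\varepsilon)^{|J|/2}\bar a_J\le\Big(\sum_J\tau_0^{|J|/2}\alpha_J\Big)^{1-\varepsilon}\Big(\sum_J\tau_1^{|J|/2}\beta_J\Big)^\varepsilon.$$
Taking logarithms and expectations proves (16).

*Step 4: iteration.* Let $0\le t<t'\le1$. Combine (14)–(16) with $\tau_0=\nu\chi_Q^2(1-t)$ and $\tau_1=\nu\chi_Q^2(t'-t)$. Since $\Phi(1,0)\le K$, we obtain
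$$\Phi(t',r)\le K\ \Longrightarrow\ \Phi\big(t+\nu(1-t)^{1-\varepsilon}(t'-t)^\varepsilon,\ rr_\varepsilon\big)\le K. \tag{17}$$

Put $L=\log(e+B/K)$. First apply (17) to (13), with $t=0$, $t'=t_0$, $r=1$ and $\varepsilon=1/(2L)$. Since $t_0^\varepsilon\ge1/2$, this gives
$$\Phi\big(\nu/2,\ \sqrt{\lambda/(4L)}\big)\le K.$$

Next fix $h=\nu(1-\rho')/4$ and $\varepsilon=1/(2\log(1/h))$, so that $h^\varepsilon\ge1/2$. As long as $\nu/2\le t'\le\rho'$, apply (17) with $t=t'-h$. The new first argument is at least $t+2h=t'+h$. Each application multiplies $r$ by a constant, and at most $\lceil1/h\rceil$ applications are needed. Hence $\Phi(\rho',r)\le K$ for some $r$ with $r^2\ge c/L$, where $c>0$ depends only on $\lambda$, $Q$ and $\rho'$.

Finally, the symbols of $W_r$ are independent of each other and of $S$. Lemma 1, (12) and Pinsker's inequality give
$$K\ge\mathbb I(W_r;O^n|S)\ge\sum_i\mathbb I(W_{r,i};O^n,S)\ge\frac{r^2}2\sum_i\mathbb E\big\|P_{\widetilde U_i|O^n,S}-P_U\big\|_1^2 .\qquad∎$$

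### C. Proof of (5)

To remove the logarithm, we apply Lemma 2 to a surrogate source. It retains only those symbols whose posterior has an appreciable chance of moving. Write $\Omega=(U^k,S,X^n)$.

**Lemma 3.** *Let $\mathcal A\subseteq[k]$ be a function of $\Omega$. From $\Omega$ and independent randomness, one can generate $\widetilde U^k$ such that $(S,\widetilde U^k)\sim P_S\times P_U^{\otimes k}$, $\widetilde U_i=U_i$ for all $i\in\mathcal A$, and*
$$\mathbb I(\widetilde U^k;\Omega)\le\log(e/\lambda)\,\mathbb E|\mathcal A|.$$

*Proof.* For $i=1,\dots,k$ in turn, let $\mathcal C_i=(S,\widetilde U_1,\dots,\widetilde U_{i-1},U_{i+1},\dots,U_k)$. If $i\in\mathcal A$, set $\widetilde U_i=U_i$. Otherwise, draw $\widetilde U_i$ from the conditional law of $U_i$ given $\mathcal C_i$ and the event $\{i\notin\mathcal A\}$.

The pairs $(\mathcal C_i,\widetilde U_i)$ and $(\mathcal C_i,U_i)$ have the same law. By induction, this law is $P_S\times P_U^{\otimes k}$. With $p_i=\Pr[i\in\mathcal A|\mathcal C_i]$, the resampling law is therefore pointwise at most $P_U/(1-p_i)$. The chain rule gives
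$$\mathbb I(\widetilde U^k;\Omega)=\sum_i\mathbb E\big[\mathbb D(P_{\widetilde U_i|\Omega,\widetilde U^{i-1}}\|P_U)\big]\le\sum_i\mathbb E\Big[p_i\log\frac1\lambda+(1-p_i)\log\frac1{1-p_i}\Big].$$
The second term inside the last expectation is at most $p_i$. ∎

Let $\mathcal E_i=\{m_i\ge\eta\}$ and $N=\sum_i\Pr[\mathcal E_i]$.

*Step 1: a slightly better receiver.* For small $\theta>0$, define the channel
$$P_x^+=\frac{P_x-\theta P_1}{1-\theta},\qquad x\in\{0,1\},$$
with output sequence $Y^+$. We can generate $Y^n$ from $Y^+$ by replacing each symbol, with probability $\theta$, by an independent draw from $P_1$.

For $\Gamma\in\{P,P^+\}$, we have $g_\Gamma(0)=g'_\Gamma(0)=0$ and
$$g_\Gamma''(p)=\sum_y\frac{(\Gamma_1(y)-\Gamma_0(y))^2}{p\Gamma_1(y)+(1-p)\Gamma_0(y)},\qquad 0\le p<1.$$
Since $P_1^+=P_1$ and $P_0^+\ge(1-\theta\mu_P)P_0$, it follows that
$$g_{P^+}\le\frac{g_P}{(1-\theta)^2(1-\theta\mu_P)}.$$
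Fix $\theta$ so small that $g_{P^+}\le\rho'g_Q$ with $\rho'=(1+\rho)/2$.

Put $\pi_i=\Pr[\mathcal E_i|Y^+,S]$ and $f_i=\Pr[\mathcal E_i|\Omega]$. We claim that
$$\mathbb E[\pi_i^2|\Omega]\le f_i^{1+c} \tag{18}$$
for some $c>0$ depending only on $P$ and $\theta$. This is a spreading-of-sets estimate of the kind introduced in [12]. We derive it from (11).

Condition on $\Omega$. Let $\mathbf 1_{\mathcal E_i}=\sum_JH_J$ be the orthogonal (Efron-Stein) decomposition under $\bigotimes_jP_{X_j}$. In one coordinate, conditional expectation given $Y^+_j$ maps a function $H$ to $(1-\theta)H+\theta\,\mathbb E_{P_1}[H]$. It preserves the mean. It multiplies the variance by at most $1-\theta$, because $P_x\ge(1-\theta)P_x^+$. Taking tensor products gives
$$\mathbb E[\pi_i^2|\Omega]\le\sum_J(1-\theta)^{|J|}\|H_J\|_2^2.$$

We have $\sum_J\|H_J\|_2^2=f_i$. By (11) with $q=4$, we also have $\sum_Jr_0^{2|J|}\|H_J\|_2^2\le f_i^{3/2}$, where $r_0\in(0,1)$ depends only on the smallest positive entry of $P$. Choose $c\in(0,\frac12)$ with $r_0^{4c}\ge1-\theta$. Hölder's inequality bounds the displayed sum by $(f_i^{3/2})^{2c}f_i^{1-2c}$, which proves (18).

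*Step 2: decomposition into layers.* Let $\operatorname{sg}_i(u)$ be the sign of $P_{U_i|Y^n,S}(u)-P_U(u)$, and define
$$\phi_i(u)=\tfrac12\,\mathbb E\Big[\mathbf 1_{\mathcal E_i}\Big(\operatorname{sg}_i(u)-\sum_{u'}P_U(u')\operatorname{sg}_i(u')\Big)\,\Big|\,Y^+,S\Big].$$
The function $\phi_i$ has mean zero under $P_U$, and $\|\phi_i\|_\infty\le\pi_i$. Since $U^k$ and $Y^n$ are independent given $(Y^+,S)$,
$$\sum_i\mathbb E[\phi_i(U_i)]=\tfrac12\sum_i\mathbb E[m_i\mathbf 1_{\mathcal E_i}]\ge\eta N/2. \tag{19}$$

For $j\ge0$, put
$$\phi_{ij}=\phi_i\,\mathbf 1\{2^{-j-1}<\pi_i\le2^{-j}\},\qquad\mathcal A_j=\{i:f_i^c\ge\eta\,4^{-j}/32\}.$$
Since $\sum_i\mathbb E[\pi_i]=\sum_i\mathbb E[f_i]=N$, we have
$$\sum_i\mathbb E\|\phi_{ij}\|_\infty^2\le2^{-j}N,\qquad\mathbb E|\mathcal A_j|\le(32\cdot4^j/\eta)^{1/c}N. \tag{20}$$
For $i\notin\mathcal A_j$, inequality (18) gives
$$\mathbb E\big[\|\phi_{ij}\|_\infty\,\big|\,\Omega\big]\le2^{j+1}f_i^{1+c}\le\eta\,2^{-j}f_i/16. \tag{21}$$

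*Step 3: bounding each layer.* Fix $j$, and let $\widetilde U^k$ be given by Lemma 3 for the set $\mathcal A_j$. By (12) and data processing, Lemma 2 applies with $\Gamma=P^+$ and $B=\log(e/\lambda)\,\mathbb E|\mathcal A_j|$. By (20),
$$\log(e+B/K)\le C_\eta(1+j)\log(e+N/K).$$
Here and below, $C_\eta$ may change from line to line.

The sequences $\widetilde U^k$ and $U^k$ agree on $\mathcal A_j$, so (21) gives
$$\sum_i\mathbb E[\phi_{ij}(U_i)]\le\sum_i\mathbb E[\phi_{ij}(\widetilde U_i)]+\eta\,2^{-j}N/8.$$
The function $\phi_{ij}$ is determined by $(Y^+,S)$ and has mean zero under $P_U$. By Cauchy-Schwarz, (20) and Lemma 2,
$$\sum_i\mathbb E[\phi_{ij}(\widetilde U_i)]\le\sum_i\mathbb E\Big[\|\phi_{ij}\|_\infty\big\|P_{\widetilde U_i|Y^+,S}-P_U\big\|_1\Big]\le C_\eta\sqrt{2^{-j}(1+j)\,NK\log(e+N/K)}.$$

Summing over $j\ge0$ and using (19), we obtain
$$\frac{\eta N}2\le\frac{\eta N}4+C_\eta\sqrt{NK\log(e+N/K)}.$$
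Hence $N/K\le C_\eta\log(e+N/K)$. This bounds $N/K$ by a constant and proves (5). ∎
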